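# The convergence rate of synchronous push-sum near full transmission on fast mixing transitive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the almost sure exponential convergence rate of synchronous gossip push-sum when the transmitted proportion $q$ is close to 1. On every irreducible aperiodic network the rate tends to $-\infty$ as $q\uparrow1$. Our main result gives sharp asymptotics for large symmetric transitive networks. Suppose that the network has $N$ vertices, absolute spectral gap $N^{-o(1)}$ and mean meeting time $m=O(N)$, and that $0<1-q\le N^{-1/2-a}$ for a fixed $a>0$. Then the rate equals the spectral bound of Gerencsér and Kornyik plus the correction $(1+o(1))\log\big((1-q)\sqrt N\big)/(2m)$. In this range, their bound is asymptotically exact if and only if $1-q\gg(\log N)/N$.

## 1 Introduction

In the average consensus problem, the nodes of a network have to find the mean of their inputs through local exchanges. When messages travel in one direction only, the updates are usually not doubly stochastic, and plain averaging reaches a wrong value. The *push-sum* algorithm [12], together with variants such as *weighted gossip* [1], corrects this by sending a weight along with each value.

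Exponential convergence was already shown in [12]. Iutzeler, Ciblat and Hachem [11] estimated its speed through second moments. Gerencsér and Gerencsér [7] identified the almost sure (a.s.) rate as a gap between two Lyapunov exponents, and Gerencsér [6] bounded this gap using the expected Kronecker square of an update.

Gerencsér and Kornyik [8] considered synchronous gossip, where in each round every node passes a proportion $q$ of its holdings to one random neighbor. For symmetric transitive networks they obtained an upper bound $\frac12\log\xi_1$ that depends only on $q$ and the spectrum. They later treated correlated and Markovian messaging [9, 10], and showed that $\xi_1$ is convex in $q$ [9]. These bounds agree well with simulations. For linear consensus, concentration results of Fagnani and Zampieri [4] also support the use of second moments on large networks.

We ask what the true rate is at the right end of the parameter range, where nodes keep almost nothing for themselves. The spectral bound stays finite there, but on aperiodic networks the rate diverges. For large fast mixing transitive networks, under conditions (A1) and (A2) below, we determine the difference between the two to leading order. It is again a simple function of the spectrum. To our knowledge, this difference has not been determined before. The main work is a lower bound on the Lyapunov exponent, for which second moments do not suffice.

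The proof views push-sum as a perturbation of coalescing random walks. We use the approximation of such walks by Kingman's coalescent [13], which is due to Cox [2] on tori and to Oliveira [15] for fast mixing transitive chains. Logarithmic asymptotics of Lyapunov exponents in degenerating families of $2\times2$ matrices were studied by Dujardin and Favre [3]. Here the dimension grows while the matrices degenerate.

Section 2 states the results. Section 3 collects the tools and Section 4 contains the proofs. Examples follow in Section 5 and open questions in Section 6.

## 2 Main results

We use the model of [8]. Let $P=(p_{ij})$ be an irreducible row-stochastic matrix on $N\ge2$ vertices, and let $0<q<1$. At time $t$, vertex $i$ picks a recipient $\beta_t(i)$ with $\mathbb P(\beta_t(i)=j)=p_{ij}$. All choices are independent. Put
$$\varepsilon=1-q,\qquad L(t)=\sum_ie_ie_{\beta_t(i)}^\top,\qquad K(t)=\varepsilon I+qL(t),\qquad H(t)=K(1)\cdots K(t).$$
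The values and weights are $x(t)^\top=x(0)^\top H(t)$ and $w(t)^\top=\mathbf 1^\top H(t)$. Vertex $i$ estimates the average $\bar x$ of $x(0)$ by $x_i(t)/w_i(t)$.

Let $J=\mathbf 1\mathbf 1^\top/N$. By the Furstenberg–Kesten theorem [5],
$$\gamma:=\lim_t\frac1t\mathbb E\log\|(I-J)H(t)\|=\lim_t\frac1t\log\|(I-J)H(t)\|\quad\text{a.s.}$$
We have $x(t)^\top-\bar xw(t)^\top=x(0)^\top(I-J)H(t)$ and $w_i(t)\le N$. Also $\limsup_t\frac1t\log(1/\min_iw_i(t))\le0$ a.s., by [6, Lemma 10]. Hence $\gamma$ is the convergence rate of the algorithm:
$$\lim_t\frac1t\log\max_{\|x(0)\|\le1}\max_i\left|\frac{x_i(t)}{w_i(t)}-\bar x\right|=\gamma\quad\text{a.s.}$$

Write $\beta_{s,t}=\beta_t\circ\dots\circ\beta_{s+1}$. We call $t\mapsto\beta_{s,t}(i)$ the *lineage* started from $i$ at time $s$. Lineages are random walks that move independently until they meet, and together afterwards. The *coalescence time* $T$ is the first $t$ for which the map $\beta_{0,t}$ is constant. Our first statement is an elementary bound that needs no symmetry.

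**Theorem 1.** *If $P$ is irreducible and aperiodic, then for all $0<q<1$,*
$$\gamma\le\frac{\log\big((1-q)\,\mathbb ET\big)}{\mathbb ET}.$$
*In particular, $\gamma\to-\infty$ as $q\uparrow1$.*

**Remark 1.** Aperiodicity cannot be dropped. On a bipartite network, the sign vector of the bipartition is an eigenvector of every $K(t)$, so $\gamma\ge\log|1-2q|$.

Now let $P$ be symmetric, aperiodic and *transitive*, meaning that the permutations preserving $P$ act transitively on the vertices. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$ be its eigenvalues, and let $\lambda_{q,i}=1-q+q\lambda_i$. Theorem 2 of [8] states that $\gamma\le\frac12\log\xi_1$, where $\xi_1$ is the largest root of the polynomial
$$\prod_{i>1}(\xi-\lambda_{q,i}^2)\cdot\Big(1-\frac{q^2}N\sum_{j>1}\frac{1-\lambda_j^2}{\xi-\lambda_{q,j}^2}\Big).$$
Define
$$\tau=\max_{i>1}\frac1{1-\lambda_i^2},\qquad m=\sum_{i>1}\frac1{1-\lambda_i^2},\qquad m_+=\sum_{i>1}\frac1{1+\lambda_i},\qquad\vartheta=(1-q)\sqrt N .$$
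Here $\tau$ is a relaxation time, and $m$ is the mean meeting time of two independent stationary walks. We consider sequences of pairs $(P,q)$ with $N\to\infty$ such that

- **(A1)** $m=O(N)$ and $\tau\log N=o(N)$;
- **(A2)** $0<\vartheta\le N^{-a}$ for a constant $a>0$, and $\log\tau=o(\log(1/\vartheta))$.

If $\max_{i>1}|\lambda_i|$ stays bounded away from 1, these conditions reduce to $0<1-q\le N^{-1/2-a}$.

**Theorem 2.** *Let $P$ be symmetric and transitive, and assume (A1) and (A2). Then*
$$\gamma=\frac12\log\xi_1+(1+o(1))\,\frac{\log\big((1-q)\sqrt N\big)}{2m},\tag{1}$$
*where*
$$\frac12\log\xi_1=-(1+o(1))\frac{m_+}m(1-q)+O\Big(\frac1N\Big).\tag{2}$$

Formula (1) has a simple interpretation. For $q=1$ the error vector, whose entries sum to zero, vanishes at time $T$, and $\mathbb ET\sim2m$. For $q<1$ every step leaves behind residues of relative size $\varepsilon$. About $N$ residues of both signs add up to a new error of relative size $\varepsilon\sqrt N$, and the cycle starts again. We have to show that the residues do not cancel further, and that each new error survives for a full coalescence time.

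**Corollary 1.** *Let $P$ be symmetric and transitive with $m=O(N)$ and $\tau=N^{o(1)}$. Let $0<1-q\le N^{-1/2-a}$ for a constant $a>0$. Then $\gamma\sim\frac12\log\xi_1$ if and only if $(1-q)N/\log N\to\infty$.*

**Corollary 2.** *Let $P$ be symmetric and transitive, assume (A1), and suppose that $\log\frac1{1-q}\big/\log N\to\infty$. Then*
$$\gamma\sim\frac{\log(1-q)}{2m}\sim\frac{\log(1-q)}{\mathbb ET},$$
*so Theorem 1 is asymptotically sharp.*

## 3 Tools

In this section the assumptions of Theorem 2 hold and $N$ is large. Positive constants $c,C$ may depend on the constants in (A1) and (A2) and on parameters declared fixed. They never depend on $N$ or on the initial vector. The norm $\|\cdot\|$ is Euclidean. By transitivity, every function of $P$ has a constant diagonal.

Put $\Lambda=\log(1/\vartheta)$ and $r=\lceil8\tau\log N\rceil$. Then $N-1\le m\le CN$, and
$$r=o(N),\qquad \tau\le r=\vartheta^{-o(1)},\qquad \big|(P^n)_{ij}-1/N\big|\le N^{-4}\quad(n\ge r).\tag{3}$$

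Call a vertex $i$ *empty* at time $t$ if $i\notin\operatorname{Im}\beta_t$. By the Cauchy–Schwarz inequality,
$$1-\sum_jp_{ij}^2=\frac1N\sum_{k>1}(1-\lambda_k^2)\ge\frac{(N-1)^2}{Nm}\ge c.$$
So the entries of $P$ are bounded away from 1. Since its columns sum to 1, the probability of being empty satisfies
$$\omega:=\prod_j(1-p_{ji})\ge c.\tag{4}$$

The first lemma expands the process around $q=1$. Its proof runs the second moment computation of [8] for complex values of $q$.

**Lemma 1.** *There is a real number $\alpha=(1+o(1))m_+/m$ such that $\frac12\log\xi_1=-\alpha\varepsilon+O(1/m)$ and the following holds. For a row vector $y$ with $y\mathbf 1=0$ and $\|y\|=1$, let*
$$y_t=e^{\alpha\varepsilon t}yH(t),\qquad y^0_t=yL(1)\cdots L(t),$$
$$y^1_t=(\alpha-1)t\,y_t^0+\sum_{u=1}^ty^0_{u-1}L(u+1)\cdots L(t).\tag{5}$$
*For fixed $M$, all $t\le Mm$ and all $s>0$,*
$$\mathbb E\|y_t\|^2\le C\tau,\qquad\mathbb E\|y_t-y_t^0\|^2\le C\tau^2\vartheta^2,\qquad\mathbb E\|y_t-y_t^0-\varepsilon y_t^1\|^2\le C\tau^3\vartheta^4,\tag{6}$$
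$$\mathbb P\Big(\max_{t\le Mm}\|y_t\|\ge s\Big)\le C\tau/s^2.\tag{7}$$

*Proof.* For $z\in\mathbb C$ let $K_z=L+z(I-L)$, so that $K_\varepsilon=K$. The matrix $A=\mathbb EK_z$ has eigenvalues $a_i=\lambda_i+z(1-\lambda_i)$. Let $h=1/(4\tau)$, and consider
$$G(\xi,z)=\frac{|1-z|^2}N\sum_{i>1}\frac{1-\lambda_i^2}{\xi-|a_i|^2},\qquad \xi\in[1-h,1+h],\quad|z|\le h/100 .$$
On this domain $\big||a_i|^2-\lambda_i^2\big|\le h/20$, so each denominator is within a factor 2 of its numerator. Moreover,
$$G(1+h,z)\le\frac{(1+h/100)^2}{1+0.95h}<1,\qquad G(1-h,z)\ge\frac{(1-h/100)^2(1-1/N)}{1-0.95h}>1.$$
As $G$ decreases in $\xi$, the equation $G=1$ has a unique solution $\xi(z)$ in the interval. Since this solution exceeds all $|a_i|^2$ with $i>1$, we have $\xi(\varepsilon)=\xi_1$. Also $G(1,0)<1\le G(1-1/m,0)$, so $1-1/m\le\xi(0)<1$.

Since $m\asymp N$, the first derivatives of $G$ in $(\xi,\operatorname{Re}z,\operatorname{Im}z)$ are $O(1)$, its second derivatives are $O(\tau)$, and $-\partial_\xi G\ge c$. Implicit differentiation and the symmetry $\xi(\bar z)=\xi(z)$ give a real $\alpha$ with
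$$\log\xi(z)=\log\xi(0)-2\alpha\operatorname{Re}z+O(\tau|z|^2).\tag{8}$$
At $(\xi(0),0)$ the denominators are $(1+o(1))(1-\lambda_i^2)$, uniformly in $i$. Therefore, at that point,
$$\partial_\xi G=-\frac mN+o(1),\qquad\partial_{\operatorname{Re}z}G=-2+\frac2N\sum_{i>1}\frac{\lambda_i}{1+\lambda_i}+o(1)=-\frac{2m_+}N+o(1).$$
As $(N-1)/2\le m_+\le2m$, this yields $\alpha\sim m_+/m$. The claim on $\xi_1$ follows from (8), because $\tau\varepsilon^2m\le C\tau\vartheta^2\to0$.

Let $F$ equal $(\xi(z)I-AA^*)^{-1}$ on $\mathbf 1^\perp$ and vanish on $\mathbf 1$. For zero-sum row vectors $v$, the form $Q(v)=vFv^*$ satisfies $\frac12\|v\|^2\le Q(v)\le2\tau\|v\|^2$. In the decomposition
$$vK_z=vA+(1-z)\sum_iv_i\big(e_{\beta(i)}^\top-e_i^\top P\big),$$
the bracketed vectors are independent and centered. The expected value of $Q$ at each of them is $\frac1N\operatorname{Tr}((I-P^2)F)$. Hence
$$\mathbb EQ(vK_z)=\big(\xi(z)Q(v)-\|v\|^2\big)+G(\xi(z),z)\|v\|^2=\xi(z)Q(v).\tag{9}$$

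Let $\rho=(\tau m)^{-1/2}$, which is $o(h)$. By (8) and (9), the entire function $Y(z)=e^{\alpha zt}yK_z(1)\cdots K_z(t)$ satisfies $\mathbb E\|Y(z)\|^2\le C\tau$ for $|z|\le\rho$. By Parseval's identity on $|z|=\rho$, its $k$th Taylor coefficient has mean square at most $C\tau\rho^{-2k}$. The first two coefficients are $y_t^0$ and $y_t^1$, and $Y(\varepsilon)=y_t$. Since $(\varepsilon/\rho)^2\le C\tau\vartheta^2\to0$, summing the tails of the series in $L^2$ gives (6).

Finally, take $z=\varepsilon$. By (9), $\xi_1^{-t}Q(yH(t))$ is a nonnegative martingale. It starts at a value at most $2\tau$, and it is at least $c\|y_t\|^2$ for $t\le Mm$. Doob's inequality gives (7). ∎

The next lemma describes the lineages. Its continuous time counterpart is essentially contained in [14, 15]. We include a proof for synchronous steps, which follows the ideas of those papers.

**Lemma 2.**

*(a) Start a fixed number of lineages from independent uniform vertices, at times $(b_i+o(1))m$ with fixed $b_i\ge0$. Their pairwise merging times, divided by $m$, converge jointly in law. In the limit system, lineage $i$ enters at time $b_i$, and each pair of distinct lineages present merges at rate 1.*

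*(b) Let $\kappa_n$ be the probability that two independent walks from a common vertex differ at all times $1,\dots,n$. Then $\kappa:=\kappa_{\lceil m\rceil}\ge c$.*

*(c) Let $n(t)=\mathbb E|\operatorname{Im}\beta_{0,t}|$. For fixed $\delta>0$ we have $n(t)\le C_\delta$ whenever $t\ge\delta m$.*

*(d) $\mathbb ET\sim2m$.*

*Proof.* (a) Let $\pi_n$ be the probability that two independent stationary walks meet during $n$ given consecutive times. Put $s=\lceil\sqrt{rN}\rceil$, so that $r\ll s\ll N$. For $r\le n\le s$,
$$g_n:=\sum_{k<n}(P^{2k})_{11}=\frac1N\Big(n+\sum_{i>1}\frac{1-\lambda_i^{2n}}{1-\lambda_i^2}\Big)\sim\frac mN.$$
Counting meetings from the first one onwards gives $s/N\le\pi_sg_s$ and $\pi_sg_r\le(s+r)/N$. Thus $\pi_s\sim s/m$.

Take one independent stationary walk for each lineage. Divide time into blocks of length $s$, separated by gaps of length $r$. Two different pairs both meet in a given block with probability at most $2\pi_s^2$. For disjoint pairs this is clear. For overlapping pairs, note that when the first pair meets, the third walk is still stationary and independent.

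Up to time $O(m)$, a meeting occurs in some gap with probability $O(r/s)$. By (3), the blocks are independent up to a total variation error $o(1)$. So on time scale $m$, the blocks in which the various pairs meet converge to independent Poisson processes of rate 1. To realize the lineages, let each follow its own walk from its starting time, and let merged lineages continue along the walk of smaller index. This proves (a).

(b) Decomposing by the last meeting gives $\pi_n=\frac1N\sum_{k<n}\kappa_k$. For $n=\lceil m\rceil$ we obtain $n\kappa_n/N\ge\pi_{2n}-\pi_n$. The right side tends to $e^{-1}-e^{-2}$ by (a).

(c) We have $\max_{i,j}(P^n)_{ij}\le\frac1N\sum_i|\lambda_i|^n$. For $1\le s\le N$, the sum of these bounds over $n<s$ is at most $(s+2m)/N\le C$. So the number of coincidences of a stationary walk with any fixed path during $s$ times has mean $s/N$ and second moment at most $Cs/N$. It is therefore positive with probability at least $cs/N$.

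Let $n_k(t)$ be the expected number of distinct lineages at time $t$ among $k$ started independently and uniformly. Run $2k$ independent stationary walks, and kill each of the last $k$ when it meets one of the first $k$. Construct lineages from the same starting points by letting each follow, at every step, a living walk at its current vertex. The lineages then always lie among the living walks. At time $s$ the first $k$ walks are independent and uniform, so
$$n_{2k}(s+t)\le n_k(t)+ke^{-cks/N}.$$
Apply this with $k=2^j$ and $s=\lceil N2^{-j/2}\rceil$, for $j_0\le j<j_1:=\lceil2\log_2N\rceil$. For a large enough fixed $j_0$, these values of $s$ sum to at most $\delta m$. The error terms have a bounded sum. Finally, $2^{j_1}$ uniform points miss at most $Ne^{-N}$ vertices on average. Hence $n(t)\le2^{j_0}+C$.

(d) In the limit system, $k$ lineages merge in mean time $\sum_{i=2}^k\binom i2^{-1}=2-2/k$. This gives $\liminf\mathbb ET/m\ge2$.

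Conversely, at time $\lceil\delta m\rceil$ at most $k$ lineages remain, except with probability $C_\delta/k$. After $r$ more steps they lie among $k$ independent uniform points, up to a total variation error $o(1)$. Apply (a), then let $k\to\infty$ and $\delta\to0$. We get $\limsup\mathbb E\min(T/m,M)\le2$ for every $M$. In particular, $\mathbb P(T>6m)\le1/2$ for large $N$. Since $\mathbb P(T>s+t)\le\mathbb P(T>s)\mathbb P(T>t)$ for integers $s,t$, the variables $T/m$ are uniformly integrable, and (d) follows. ∎

The last tool concerns the residue that a lineage $X$ leaves at $X_{u-1}$ in step $u$. We show that its final destination is uncertain, even when we know where $X$ itself goes. Fix $0<\chi<1/2$, and call a set $B$ *balanced* if $\chi\le|B|/N\le1-\chi$.

**Lemma 3.** *Let $X$ be a lineage whose position $X_{u-1}$ is uniform and independent of $\beta_u,\beta_{u+1},\dots$. Let $\bar u=u+1+2r$, and let $B$ be a deterministic balanced set. Define*
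$$h=\sum_{k:\ \beta_{u+1,\bar u}(k)\in B}p_{X_{u-1},k},\qquad\phi=\mathbf 1\{X_{u-1}\text{ is empty at time }u\}\,h(1-h).$$
*Then $\mathbb E[\phi\mid X_{\bar u}=v]\ge c\chi$ for every vertex $v$.*

*Proof.* Draw $U,U'$ independently from row $X_{u-1}$ of $P$, and start lineages from them at time $u+1$. Then $2\mathbb E[\phi;X_{\bar u}=v]$ is the probability that $X_{u-1}$ is empty at time $u$, that $X_{\bar u}=v$, and that exactly one of the two new lineages is in $B$ at time $\bar u$.

From time $u+1$ on, realize the three lineages by three independent walks as in Lemma 2(a), with $X$ always keeping its own walk. Let $u'=u+1+r$. With probability at least $\omega\kappa$, the vertex $X_{u-1}$ is empty at time $u$ and the two new lineages are still distinct at time $u'$. In that case they follow two different walks.

Given the past up to $u'$, the positions of the three walks at time $\bar u$ are independent and nearly uniform, by (3). So with conditional probability at least $\chi/(2N)$, we have $X_{\bar u}=v$ and exactly one of the two walks ends in $B$. This holds also if one of the two is the walk of $X$.

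The lineages keep to these walks unless two of the three walks coincide during $(u',\bar u]$. This exception has probability at most $6r/N$. By transitivity, it is independent of the uniform variable $X_{\bar u}$. Therefore
$$2\,\mathbb E[\phi\mid X_{\bar u}=v]\ge\omega\kappa\chi/2-6r/N.$$
We conclude by (3), (4) and Lemma 2(b). ∎

We also use the Kolmogorov–Rogozin inequality [16]. Let $d>0$, and put $\mathcal Q(W)=\sup_b\mathbb P(b\le W\le b+d)$. For independent real random variables $W_k$ and an absolute constant $C$,
$$\mathcal Q\Big(\sum_kW_k\Big)\le C\Big(\sum_k\big(1-\mathcal Q(W_k)\big)\Big)^{-1/2}.\tag{10}$$

## 4 Proofs

*Proof of Theorem 1.* Irreducibility and aperiodicity give $\mathbb ET<\infty$. Expanding the product, $H(T)=q^TL(1)\cdots L(T)+(1-q^T)S$ for a stochastic matrix $S$. The first term annihilates every zero-sum row vector $y$, so $\|yH(T)\|_1\le\varepsilon T\|y\|_1$. Restarting at time $T$, and repeating this, splits time into i.i.d. blocks. The law of large numbers and Jensen's inequality give $\gamma\,\mathbb ET\le\mathbb E\log(\varepsilon T)\le\log(\varepsilon\mathbb ET)$. ∎

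From now on, the assumptions and conventions of Section 3 apply. The eigenvalues of $L(t)$ are zero or roots of unity, so $K(t)$ is invertible for $1/2<q<1$. For a zero-sum unit vector $y$ we may therefore define
$$\ell_t=-\frac{\log\|y_t\|}\Lambda,\qquad\text{so that }\|y_t\|=\vartheta^{\ell_t}.$$
Our goal is to show that $\ell_t$ grows at speed $(1+o(1))/(2m)$. The first proposition gives the right order of magnitude, and will allow us to discard events of small probability.

**Proposition 1.** *For fixed $M$ we have $\mathbb E\max_{t\le Mm}\ell_t^2\le C_M$, uniformly in $y$.*

*Proof.* By (7), $\mathbb P(\min_{t\le Mm}\ell_t\le-b)\le C\tau\vartheta^{2b}$, which controls the negative part.

For the positive part, let $n=\lceil m\rceil$. An *attempt* runs until time $\sigma=n\wedge\min\{t:|\ell_t|\ge1/4\}$. It *succeeds* if $|\ell_t|<1/4$ for all $t\le n$.

*Step 1: an attempt succeeds with probability at least $c$.* Generate each $\beta_1(i)$ by tossing a fair coin between two independent candidates. Given the candidates and all later maps, $y_n^0=v_0+\sum_i\pm v_i$ with independent fair signs. Here $\|v_i\|^2=y(i)^2/2$ if the lineages of the two candidates of $i$ are distinct at time $n$, and $v_i=0$ otherwise.

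The sum $S=\sum_{i\ge1}\|v_i\|^2$ is at most $1/2$ and has mean $\kappa/2$, so $\mathbb P(S\ge\kappa/4)\ge\kappa/2$. With respect to the signs, $\|y_n^0\|^2$ has mean $\|v_0\|^2+S$ and second moment at most $3(\|v_0\|^2+S)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|y_n^0\|^2\ge\kappa/8)\ge\kappa/24$. By (6), it follows that $\mathbb P(\|y_n\|\ge c)\ge c$.

Now apply (7) at time 0 and at the first time when $\ell_t\ge1/4$. The probability that the attempt fails while $\|y_n\|\ge c$ is at most $C\tau\vartheta^{1/2}=o(1)$.

*Step 2: $\ell_\sigma$ has an exponential upper tail.* Consider one step $v\mapsto vK$, with recipient map $\beta$, from a vector with $\|v\|_\infty=1$. Put $\zeta=\varepsilon/(4N)$ and $S_j=\{i:|v(i)|>\zeta^j\}$ for $j\ge1$. Let $v'$ equal $v$ on $S_1$ and zero elsewhere, and let
$$\mathcal D=\{\|v'L\|_\infty\le4\varepsilon\}.$$
This event depends only on the restriction of $\beta$ to $S_1$. Outside $\mathcal D$ we have $\|vK\|_\infty\ge\varepsilon$. On $\mathcal D$ we have $\|vK\|_\infty\le6\varepsilon$, and hence $\|vK\|\le6\vartheta\|v\|$. We claim that
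$$\mathbb P\big(\|vK\|_\infty<\zeta^{k+1}\big)\le(1-\omega)^k\,\mathbb P(\mathcal D),\qquad k\ge1.\tag{11}$$

If $i\in S_j\setminus\beta(S_{j+1})$, then $|(vK)(i)|\ge\varepsilon\zeta^j-N\zeta^{j+1}\ge\zeta^{j+1}$. So the event in (11) requires both $\mathcal D$ and $S_j\subseteq\beta(S_{j+1})$ for all $j\le k$.

Reveal $\beta$ successively on $S_1\subseteq S_2\subseteq\cdots$. On $\mathcal D$, the map $\beta$ is not injective on $S_1$, and hence not on any $S_j$. Once $\beta$ is known on $S_j$, we can therefore pick a vertex of $S_j\setminus\beta(S_j)$. The choices made in $S_{j+1}\setminus S_j$ all miss this vertex with probability at least $\omega$. This proves (11).

When $\mathcal D$ occurs during an attempt, $\ell$ rises by more than $1/2$ and the attempt ends. Thus $\sum_t\mathbb P(t\le\sigma,\ \mathcal D\text{ occurs in step }t)\le1$. Sum (11) over the steps of the attempt. With probability at least $1-(1-\omega)^k$, no step multiplies the maximum norm by less than $\zeta^{k+1}$. By (A2), $\log N\le\log(1/\zeta)\le C\Lambda$. Since $\ell_{\sigma-1}<1/4$, we obtain
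$$\mathbb P(\ell_\sigma>Ck)\le(1-\omega)^k.$$

*Step 3.* After each attempt, normalize the vector and start a new attempt. Time $Mm$ is reached by the end of the $\lceil M\rceil$th success. By Step 1, the number $\nu$ of attempts needed for this has an exponential tail, uniformly in $N$ and $y$. By Step 2, the largest rise of $\ell$ within an attempt has a bounded second moment given the past. Minkowski's inequality then bounds the $L^2$ norm of $\max_{t\le Mm}\ell_t$ by $C\sum_j\mathbb P(\nu\ge j)^{1/2}$, which is bounded. ∎

The second proposition is the central estimate. As long as the lineages have not all merged, the error loses essentially no more than one factor $\vartheta$.

**Proposition 2.** *Fix $0<b_1<b_2$ and $0<\eta<1/2$, and let $t_i\sim b_im$ be integers. Uniformly in $y$,*
$$\mathbb P\big(\ell_{t_1}\le\tfrac12,\quad T>t_2,\quad\ell_{t_2}\ge\ell_{t_1}+1+\eta\big)\to0.$$

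*Proof.* By (6), with probability $1-o(1)$ we have
$$\|y_{t_1}-y^0_{t_1}\|\le\tfrac12\vartheta^{1/2}\qquad\text{and}\qquad\|y_{t_2}-y^0_{t_2}-\varepsilon y^1_{t_2}\|\le\vartheta^{3/2+\eta}.$$
It is therefore enough to show that the following event has probability $o(1)$:
$$T>t_2,\qquad y^0_{t_1}\ne0,\qquad\|y^0_{t_2}+\varepsilon y^1_{t_2}\|\le4\vartheta^{1+\eta}\|y^0_{t_1}\|.\tag{12}$$

Fix $0<\chi<1/2$. Let $t_0=\lfloor t_1/2\rfloor$ and $Z=\operatorname{Im}\beta_{0,t_0}$. Let $\mathcal U$ be the set of multiples of $4r$ in $[t_0+2r,t_1-3r]$, so that $|\mathcal U|\ge cN/r$. For vertices $v,j$, define
$$X^v_t=\beta_{t_0,t}(v),\qquad B^j_t=\beta_{t,t_2}^{-1}(j),\qquad h_u=\sum_{k\in B^j_{u+1}}p_{X^v_{u-1},k},$$
$$\phi_u=\mathbf 1\{X^v_{u-1}\text{ is empty at time }u\}\,h_u(1-h_u),\qquad V(v,j)=\sum_{u\in\mathcal U}\phi_u.$$
By Lemma 2(c), both $\mathbb E|Z|=n(t_0)$ and $\sum_j\mathbb P(B^j_{t_1}\neq\emptyset)=n(t_2-t_1)$ are bounded.

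*Step 1: the sets $B^j_t$ are balanced.* Follow $B_t^j$ backwards from $t_1$ to $t_0$, and stop if its size is below $\chi N$. Suppose we stop at time $t$. For $j\in\operatorname{Im}\beta_{0,t_2}$ to hold, $B^j_t$ must intersect the independent set $\operatorname{Im}\beta_{0,t}$. By transitivity, this has conditional probability at most $\chi n(t)\le\chi n(t_0)$. It is impossible if $B^j_{t_1}=\emptyset$.

Sum over $j$. Except with probability $\chi n(t_0)n(t_2-t_1)$, we have $|B^j_t|\ge\chi N$ for all $j\in\operatorname{Im}\beta_{0,t_2}$ and $t_0\le t\le t_1$. If $T>t_2$, there are at least two such $j$. Their sets are disjoint, so all these sets are balanced.

*Step 2: $V$ is large.* Fix $j$. First replace $X^v$ by a lineage $X$ started from an independent uniform vertex at time $t_0+r$. The $\sigma$-fields $\mathcal G_t=\sigma(X_t,\beta_{t+1},\beta_{t+2},\dots)$ increase as $t$ decreases.

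For $u\in\mathcal U$ and $\bar u=u+1+2r$, the set $B^j_{\bar u}$ and all $\phi_{u'}$ with $u'>u$ are $\mathcal G_{\bar u}$-measurable. The law of $(X_{u-1},\beta_u,\dots,\beta_{\bar u})$ given $\mathcal G_{\bar u}$ is its law given $X_{\bar u}$. Lemma 3 thus gives
$$\mathbb E[e^{-\phi_u}\mid\mathcal G_{\bar u}]\le e^{-c\chi}\quad\text{whenever }B^j_{\bar u}\text{ is balanced}.$$
Multiply these bounds and apply Markov's inequality. With a smaller $c$, we get
$$\mathbb P\big(B^j_{\bar u}\text{ is balanced for all }u\in\mathcal U,\ \ V<c\chi N/r\big)\le e^{-c\chi N/r}\,\mathbb P(B^j_{t_1}\ne\emptyset).$$
By (3), the same bound holds for $X^v$ with an extra factor 2. This event is independent of $Z$, so a union bound over $v\in Z$ and all $j$ gives $o(1)$.

Together with Step 1, we conclude that outside an event of probability $C\chi+o(1)$, with $C$ independent of $\chi$, the condition $T>t_2$ implies
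$$|Z|\le1/\chi,\qquad V(v,j)\ge c\chi N/r\quad\text{for all }v\in Z,\ j\in\operatorname{Im}\beta_{0,t_2}.\tag{13}$$

*Step 3: some lineage carries a large mass.* Suppose that $|Z|\le1/\chi$ and $y^0_{t_1}\neq0$. We claim that for some $v\in Z$,
$$|y^0_t(X^v_t)|\ge\Delta:=\chi^{3/2}\|y^0_{t_1}\|\qquad(t_0\le t\le t_1).\tag{14}$$
Let $z_t(i)$ be the number of $v\in Z$ with $X^v_t=i$. The vector $y_t^0$ is supported on the at most $|Z|$ vertices where $z_t>0$. So at time $t_1$ some vertex has $|y^0_{t_1}(i)|/z_{t_1}(i)\ge\Delta$. Both $y^0_t(i)$ and $z_t(i)$ are sums over the senders in $\beta_t^{-1}(i)$. Hence one of the senders has at least the same ratio at time $t-1$. Following such senders back to time $t_0$ proves (14).

*Step 4: anti-concentration.* Call the choice $\beta_{u+1}(i)$ *free* if $u\in\mathcal U$ and $i$ is empty at time $u$. Let $\mathcal H$ be generated by all the other choices. Given $\mathcal H$, the free choices are independent and have their original laws.

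A lineage started at a time $s\notin\mathcal U$ never uses a free choice, because at each time $u>s$ it sits in $\operatorname{Im}\beta_u$. So $\beta_{s,t}$ is $\mathcal H$-measurable for $s\notin\mathcal U$. In particular, $y^0$, $Z$, $X^v$, the sets $B^j_{u+1}$ for $u\in\mathcal U$, and the event (13) are $\mathcal H$-measurable.

Suppose that (13) holds and $y^0_{t_1}\ne0$. Choose $v$ as in (14) and $j\in\operatorname{Im}\beta_{0,t_2}$, both $\mathcal H$-measurably. By (5), the $j$th coordinate of $y^0_{t_2}+\varepsilon y^1_{t_2}$ is an $\mathcal H$-measurable term plus
$$\varepsilon\sum_{u\in\mathcal U}\ \sum_{i\notin\operatorname{Im}\beta_u}y^0_{u-1}(i)\,\mathbf 1\{\beta_{u+1}(i)\in B^j_{u+1}\}.$$
These summands are conditionally independent. A summand with $i=X^v_{u-1}$ takes two values at least $\varepsilon\Delta$ apart, with probabilities $h_u$ and $1-h_u$. By (10), the coordinate lies in any given interval of length $\varepsilon\Delta/2$ with conditional probability at most $CV(v,j)^{-1/2}$.

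The range allowed by (12) is covered by at most $1+16\chi^{-3/2}\sqrt N\vartheta^\eta$ such intervals. So the conditional probability of (12) is at most
$$C_\chi\big(1+\sqrt N\vartheta^\eta\big)\sqrt{r/N},$$
which is $o(1)$ by (3). Altogether, (12) has probability at most $C\chi+o(1)$, and $\chi$ was arbitrary. ∎

We can now count how often a factor $\vartheta$ is lost.

*Proof of Theorem 2.* Formula (2) is part of Lemma 1. Put $\tilde\gamma=\gamma+\alpha\varepsilon$. Since $\Lambda\to\infty$, formula (1) amounts to $\tilde\gamma\sim-\Lambda/(2m)$.

*Upper bound.* Fix a small $\delta>0$. Let $\sigma$ be the first multiple of $\lfloor\delta m\rfloor$ that is at least $\min(T,m/\delta)$, and let $D=\mathbf 1\{T\le\sigma\}$. By Lemma 2(d), $\mathbb E\sigma\le(2+2\delta)m$ and $\mathbb ED\ge1-3\delta$.

If $D=1$, then $y^0_\sigma=0$. The time $\sigma$ takes a bounded number of values, so (6) gives
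$$\mathbb E\big[\|y_\sigma\|^2\vartheta^{-2D}\big]\le C\tau^2.$$
Repeat the construction to obtain i.i.d. pairs $(\sigma_i,D_i)$. Then
$$\|y_{\sigma_1+\dots+\sigma_n}\|^2\,\vartheta^{-2(D_1+\dots+D_n)}\,(C\tau^2)^{-n}$$
is a nonnegative supermartingale, and so it is a.s. bounded. Apply this to the normalized rows of $I-J$. The law of large numbers gives
$$\tilde\gamma\,\mathbb E\sigma\le-\Lambda\,\mathbb ED+\tfrac12\log(C\tau^2).$$
Since $\log\tau=o(\Lambda)$ and $\delta$ is arbitrary, $\limsup m\tilde\gamma/\Lambda\le-1/2$.

*Lower bound.* Fix integers $k\ge2$ and $M\ge2$. Let $W_1,W_2,\dots$ be independent copies of the merging time of $k$ lineages in the limit system of Lemma 2(a). Let
$$U_k(M)=\mathbb E\min\{n:W_1+\dots+W_n>M\}.$$
With $C_1$ from Proposition 1, we will show that
$$\limsup_{N\to\infty}\ \sup_y\ \mathbb E\,\ell_{\lfloor Mm\rfloor}\le\sqrt{C_1}+U_k(M).\tag{15}$$

Fix $0<\eta<1/2$, an integer $R\ge1$, and $\delta\le1/R$ with $1/\delta$ an integer. Consider the grid times $s_j=\lfloor j\delta m\rfloor$. Write $\ell(j)=\ell_{s_j}$ and $j_*=M/\delta$.

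At each time $s_j$ with $j\le j_*$, start a *batch* of $k+1$ lineages from independent uniform vertices. Let $\mathcal A$ be the event that each batch $j$ still has at least $k$ distinct lineages at time $s_{j+R+1}$. A batch needs two mergers to violate this. So Lemma 2(a) gives
$$\limsup\mathbb P(\mathcal A^c)\le C_{k,M}R^2\delta.$$

On $\mathcal A$, set $j_0=R$. While $j_n<j_*$, let $j_{n+1}$ be the last index $j\le j_*$ such that batch $j_n-R$ has not fully merged at time $s_j$. Then $j_{n+1}>j_n$, so $j_\nu=j_*$ for some $\nu\le j_*$. We claim that
$$\limsup\mathbb E[\nu;\mathcal A]\le U_k(M).\tag{16}$$

The variable $\nu\mathbf 1_{\mathcal A}$ is bounded, and it is determined by which pairs have merged at the grid times. By Lemma 2(a), it suffices to prove (16) in the limit system.

In that system, as long as $j_n<j_*$, the value of $j_n$ becomes known at the stopping time $(j_n+1)\delta$. At this time, pick $k$ distinct lineages of batch $j_n-R$, and let $W_{n+1}$ be the further time they need to merge. If fewer than $k$ are available, or if the construction has ended, use independent copies from then on. By the strong Markov property, the $W_n$ are i.i.d. with the required law. On $\mathcal A$ we have $(j_{n+1}-j_n)\delta\ge W_{n+1}$ whenever $j_{n+1}<j_*$. Hence $W_1+\dots+W_{\nu-1}\le M$, which proves (16).

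Next, let $\mathcal B$ be the event that the following three statements hold.

1. $|\ell(j)|\le R/4$ for all $j\le j_*$.
2. $\ell(i)\le\ell(j)+\eta$ for all $i\le j\le j_*$.
3. If $i+1<j\le j_*$, $\ell(i+1)-\ell(i)\le1/2$ and $\beta_{s_i,s_j}$ is not constant, then $\ell(j)\le\ell(i+1)+1+\eta$.

We bound the failure of the first by Proposition 1. For the second and third, we apply (7) and Proposition 2 from each grid time. This gives $\mathbb P(\mathcal B^c)\le16C_M/R^2+o(1)$.

On $\mathcal A\cap\mathcal B$, take $n<\nu$. The $R$ increments of $\ell$ between the indices $j_n-R$ and $j_n$ sum to at most $R/2$. So one of them, say from $i$ to $i+1$, is at most $1/2$. Batch $j_n-R$ started no later than $s_i$ and has not fully merged at time $s_{j_{n+1}}$. Thus $\beta_{s_i,s_{j_{n+1}}}$ is not constant, and
$$\ell(j_{n+1})\le\ell(i+1)+1+\eta\le\ell(j_n)+1+2\eta.$$
It follows that $\ell(j_*)\le\ell(R)+(1+2\eta)\nu$ on $\mathcal A\cap\mathcal B$.

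Since $s_R\le m$, we have $\mathbb E|\ell(R)|\le\sqrt{C_1}$. Outside $\mathcal A\cap\mathcal B$, we use Proposition 1 and the Cauchy–Schwarz inequality. The left side of (15) is therefore at most
$$\sqrt{C_1}+(1+2\eta)U_k(M)+\sqrt{C_M}\,\big(16C_M/R^2+C_{k,M}R^2\delta\big)^{1/2}.$$
Letting $\delta\to0$, then $R\to\infty$ and $\eta\to0$, proves (15).

Finally, $\|y_t\|\le e^{\alpha\varepsilon t}\|(I-J)H(t)\|$. Conditioning on consecutive blocks of length $\lfloor Mm\rfloor$ gives
$$-\frac{\tilde\gamma}\Lambda\le\frac{\sup_y\mathbb E\,\ell_{\lfloor Mm\rfloor}}{\lfloor Mm\rfloor}.$$
By the elementary renewal theorem, $U_k(M)/M\to1/(2-2/k)$ as $M\to\infty$. Apply (15), and let $M\to\infty$ and then $k\to\infty$. We obtain $\liminf m\tilde\gamma/\Lambda\ge-1/2$. ∎

*Proof of Corollaries 1 and 2.* In both cases (A1) and (A2) hold, and $m\asymp m_+\asymp N$.

By (1) and (2), $\gamma\sim\frac12\log\xi_1$ holds exactly when $\Lambda=o(\varepsilon N)$. We always have $\Lambda\ge a\log N$, while $\Lambda\le\frac12\log N$ if $\varepsilon\ge1/N$. This gives Corollary 1.

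In Corollary 2 we have $\Lambda\sim\log(1/\varepsilon)$ and $\log\xi_1=O(1/N)$. The claim follows from (1) and Lemma 2(d). ∎

## 5 Examples

For the complete network $P=J$ of [11, 12], we have $\tau=1$, $m=m_+=N-1$ and $\xi_1=(1-q)^2+q^2(1-1/N)$. Theorem 2 gives the following asymptotic values, where $b$ is fixed.

| $1-q$ | bound $\frac12\log\xi_1$ | rate $\gamma$ |
|---|---|---|
| $N^{-b}$, $\ \frac12<b<1$ | $-N^{-b}$ | $-N^{-b}$ |
| $b(\log N)/N$, $\ b>0$ | $-b(\log N)/N$ | $-(b+\frac14)(\log N)/N$ |
| $1/N$ | $-3/(2N)$ | $-(\log N)/(4N)$ |
| $N^{-b}$, $\ b>1$ | $-1/(2N)$ | $-(2b-1)(\log N)/(4N)$ |

As $q$ increases through these regimes, the bound keeps getting weaker. The algorithm itself first slows down and then speeds up again.

Next, take transitive $d$-regular graphs with fixed $d\ge3$ and uniformly chosen recipients. Suppose that the girth tends to infinity and that $\max_{i>1}|\lambda_i|$ stays bounded away from 1. Then $m/N$ and $m_+/N$ both tend to $(d-1)/(d-2)$, the diagonal value of the Green function of the $d$-regular tree. For $0<1-q\le N^{-1/2-a}$, we get
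$$\gamma\sim-(1-q)+\frac{d-2}{d-1}\cdot\frac{\log\big((1-q)\sqrt N\big)}{2N}.$$

On the torus $\mathbb Z_n^d$ with odd $n$ and fixed $d\ge3$, we have $\tau\asymp n^2$ and $m\asymp N$. So (A1) holds, and Corollary 2 applies when $1-q$ is smaller than every fixed negative power of $N$.

## 6 Summary and open questions

Under (A1) and (A2), the convergence rate on a symmetric transitive network has two parts. One is the mean square rate found in [8]. The other comes from a factor $(1-q)\sqrt N$ that is gained once per coalescence time. Second moments miss this factor because they are dominated by rare runs in which the lineages stay apart. The gain takes order $N$ rounds to appear, so it does not make $q\approx1$ a good choice for short runs.

Our theorem does not cover the window $1-q\asymp N^{-1/2}$. It also leaves out networks that violate (A1), such as cycles and two-dimensional tori.

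It would be interesting to know the remaining Lyapunov exponents as well. Kingman's coalescent needs mean time $2/k$ to come down to $k$ lineages, and at that moment the zero-sum vectors lose their $k$th dimension. This suggests the following statement, of which we have proved only the case $k=1$.

**Conjecture 1.** *Under the assumptions of Theorem 2 and for fixed $k$, the $k$th largest Lyapunov exponent of $(I-J)H(t)$ equals $\frac12\log\xi_1+(k+o(1))\log\big((1-q)\sqrt N\big)/(2m)$.*
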